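\documentclass[twocolumn]{autart}
\usepackage{amssymb,amsmath}
\usepackage[round,authoryear]{natbib}
\allowdisplaybreaks[3]
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}

\begin{document}
\begin{frontmatter}

\title{A short proof of stability and conditional convergence for indefinite mean-field inverse reinforcement learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper revisits the two-loop inverse reinforcement learning (RL) algorithm of Cao, Li and Wang for linear-quadratic mean-field (MF) social optimization with indefinite weights. Their main theorem is stated in terms of the final values of the algorithm. We prove it in that form from one completion of squares, and obtain the MF loop by substitution. Monotonicity, and mean-square stability of every gain after the initial one, need only a stabilizing expert and a positive definite initial effective control weight. Convergence also needs the final values to exist, which the original statement presupposes. This cannot be replaced by starting below a weight that reproduces the expert: for a harmonic oscillator, the iteration diverges from every initial weight that is not a multiple of the identity.
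\end{abstract}

\end{frontmatter}

\section{Introduction}
Mean-field (MF) social control describes large populations of agents that cooperate to minimize the sum of their costs \citep{Huang2012}. When the cost is unknown, inverse reinforcement learning (RL) looks for weights under which an observed expert is optimal \citep{Ng2000}.

For linear-quadratic problems, a common scheme evaluates the expert's gain under the current state weight, improves the gain, and reads a new weight off the Riccati equation. Building on \citet{Xue2022}, \citet{Sun2024} studied this scheme under multiplicative noise and positive definite weights. \citet{Martirosyan2024} treated discrete-time games, and \citet{Du2026} allowed Poisson jumps. With positive definite weights, the value matrix is itself a Lyapunov matrix, so stability of the iterates is immediate.

The closest work is \citet{Cao2026}, where the weights are indefinite and a second loop recovers the MF weight. Its main result, Theorem~2, asserts that the weights $Q^l$ increase to $Q^*$, that every closed-loop matrix is Hurwitz, and that the gains tend to the expert's gain. The proof separates the definite and indefinite cases, rewrites the Riccati equation around several gains, and bounds the iterates by induction. A parallel argument gives Theorem~3 for the second loop.

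The meaning of $Q^*$ matters. \citet{Cao2026} introduce it as the \emph{final value of the algorithm}, so their hypothesis $Q^0\le Q^*$ presupposes that this value exists. We prove their theorem in this sense. One could instead take $Q^*$ to be a \emph{prescribed} weight that reproduces the expert, as their induction suggests. We do not prove that stronger statement, because it is false.

This paper makes the following contributions.
\begin{enumerate}
\item[(1).] One identity, evaluated at two gains, gives all conclusions of their Theorem~2 for the final value $Q^*$. There is no case distinction and no induction for an upper bound. Their Theorem~3 is a special case. Their model-free Theorem~5 follows under its rank conditions.
\item[(2).] If the expert is stabilizing and the initial effective control weight $R+D^\top P^0D$ is positive definite, every gain after the initial one is mean-square stabilizing, even when the iteration diverges. We give an explicit strict Lyapunov matrix, whereas the original argument ends with a semidefinite inequality.
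\item[(3).] A two-dimensional example refutes the statement with a prescribed $Q^*$. Its weights are positive definite, so it also contradicts Theorem~3.2 in the arXiv version of \citet{Sun2024}.
\end{enumerate}

The ingredients have earlier sources. Completing the square in policy iteration goes back to \citet{Kleinman1968}. The increment formula \eqref{inc} appears in \citet{Martirosyan2024}, \citet{Du2026} and \citet{Cao2026}. Differencing consecutive iterates to cancel the indefinite weights is the idea of \citet{Cao2026}. Our passage from a semidefinite inequality to stability is a detectability argument in the tradition of \citet{Wonham1968} and \citet{Damm2001}, carried out with a multiplier as in \citet{Finsler1937}.

Section~\ref{s2} sets up the problem, and Section~\ref{s3} contains the proof. Section~\ref{s4} covers the model-free algorithm, Section~\ref{s5} gives the counterexample, and Section~\ref{s6} concludes.

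\textbf{Notation:} $\mathbb{S}^n$ is the space of real symmetric $n\times n$ matrices, with the semidefinite order. We write $I$ for the identity, $\tr$ for the trace and $\ii$ for the imaginary unit.

\section{Problem Formulation}\label{s2}
This section recalls the setting of \citet{Cao2026}.

\subsection{The Expert Population}
Each of $N$ agents follows a copy of
\begin{equation}\label{sys}
dx=(Ax+Bu)\,dt+(Cx+Du)\,dw,
\end{equation}
with $x\in\mathbb{R}^n$, $u\in\mathbb{R}^m$ and independent scalar Brownian motions. The social cost is the sum over $i$ of
\[
\mathbb{E}\int_0^\infty\!\big[(x_i-\Gamma x^{(N)})^\top Q(x_i-\Gamma x^{(N)})+u_i^\top Ru_i\big]dt,
\]
where $x^{(N)}$ is the average state, and $Q\in\mathbb{S}^n$ and $R\in\mathbb{S}^m$ may be indefinite. Put $Q_\Gamma=\Gamma^\top Q+Q\Gamma-\Gamma^\top Q\Gamma$. The MF policy $u_i=-Kx_i-\bar K\,\mathbb{E}x_i$ is determined by the Riccati equations
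\begin{align}
&A^\top P+PA+C^\top PC-K^\top\Lambda K+Q=0,\label{areP}\\
&(A-BK)^\top S+S(A-BK)-\bar K^\top\Lambda\bar K=Q_\Gamma,\label{areS}
\end{align}
where $\Lambda=R+D^\top PD>0$, $K=\Lambda^{-1}(B^\top P+D^\top PC)$ and $\bar K=\Lambda^{-1}B^\top S$. A subscript $e$ marks the expert's quantities.

\begin{defn}
A gain $K$ is a stabilizer if, under $u=-Kx$, the solution of \eqref{sys} satisfies $\mathbb{E}\|x(t)\|^2\to0$ for every initial state $x_0\in\mathbb{R}^n$.
\end{defn}

\begin{assum}\label{ass}
The expert uses stabilizing solutions of \eqref{areP} and \eqref{areS}. That is, $K_e$ is a stabilizer and $A-B(K_e+\bar K_e)$ is Hurwitz.
\end{assum}

This holds for the expert of \citet{Cao2026}, whose stabilizability and strict matrix inequality assumptions ensure that such solutions exist. We use nothing else from those assumptions.

For a gain $K$, define the linear operator on $\mathbb{S}^n$
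\begin{align*}
\cL_K(X)={}&(A-BK)^\top X+X(A-BK)\\
&+(C-DK)^\top X(C-DK).
\end{align*}
Our only tool is the stochastic Lyapunov theorem \citep[see][]{Rami2000}. We include its standard proof.

\begin{lem}\label{lyap}
(a) If $K$ is a stabilizer, then $A-BK$ is Hurwitz, $\cL_K$ is invertible, and $-\cL_K^{-1}$ preserves positive semidefiniteness and positive definiteness.

(b) If $\cL_K(V)<0$ for some $V>0$, then $K$ is a stabilizer.
\end{lem}
\begin{pf}
By It\^o's formula, $\phi_t(X)=\mathbb{E}[x(t)^\top Xx(t)]$ satisfies $\dot\phi_t(X)=\phi_t(\cL_K(X))$. Hence $\phi_t(X)=x_0^\top e^{t\cL_K}(X)x_0$, and $e^{t\cL_K}$ preserves positive semidefiniteness. In (a), $e^{t\cL_K}\to0$, so $-\cL_K^{-1}=\int_0^\infty e^{t\cL_K}dt$. Also $e^{t(A-BK)}x_0=\mathbb{E}x(t)\to0$. In (b), $\cL_K(V)\le-\gamma V$ for some $\gamma>0$, so $\phi_t(V)\le e^{-\gamma t}\phi_0(V)$. \hfill$\square$
\end{pf}

\subsection{The Learner's Inverse RL Problem}
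The learner has the same dynamics and fixes any $R\in\mathbb{S}^m$. As in \citet{Cao2026}, it is assumed to have identified $K_e$ and $\bar K_e$ exactly from the demonstrations.

\begin{defn}
A weight $Q$ is equivalent if \eqref{areP} has a solution with $\Lambda>0$ and $K=K_e$. A pair $(Q,Q_\Gamma)$ is equivalent if, in addition, \eqref{areS} has a solution with $\bar K=\bar K_e$.
\end{defn}

\begin{prob}
Given $R$, find an equivalent pair by an iteration whose gains are stabilizing.
\end{prob}

\section{Model-Based Inverse RL}\label{s3}
We first restate Algorithm~1 of \citet{Cao2026} and then analyze it.

\subsection{The Two-Loop Iteration}
\textbf{Loop 1.} Choose $Q^0\in\mathbb{S}^n$. For $l\ge0$, compute $P^l$, $K^l$ and $Q^{l+1}$ from
\begin{align}
&\cL_{K_e}(P^l)+K_e^\top RK_e+Q^l=0,\label{Pl}\\
&\Lambda^lK^l=B^\top P^l+D^\top P^lC,\label{Kl}\\
&Q^{l+1}=(K^l)^\top\Lambda^lK^l-A^\top P^l-P^lA-C^\top P^lC,\label{Ql}
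\end{align}
where $\Lambda^l=R+D^\top P^lD$.

\textbf{Loop 2.} Let $K^*$ and $\Lambda^*$ be the final values of Loop~1, and put $\bar A=A-BK^*$. Choose $Q_\Gamma^0\in\mathbb{S}^n$. For $k\ge0$, compute $S^k$, $\bar K^k$ and $Q_\Gamma^{k+1}$ from
\begin{align}
&(\bar A-B\bar K_e)^\top S^k+S^k(\bar A-B\bar K_e)\nonumber\\
&\qquad+\bar K_e^\top\Lambda^*\bar K_e-Q_\Gamma^k=0,\label{Sk}\\
&\Lambda^*\bar K^k=B^\top S^k,\label{Kk}\\
&Q_\Gamma^{k+1}=\bar A^\top S^k+S^k\bar A-(\bar K^k)^\top\Lambda^*\bar K^k.\label{Gk}
\end{align}
In practice, a loop stops when its weight changes by less than a tolerance. The analysis concerns the infinite sequences, and we give ``final value'' a deliberately weak meaning.

\begin{defn}\label{final}
A final value $Q^*$ of Loop~1 is the limit of any subsequence of $\{Q^l\}$. The matrices $P^*$, $\Lambda^*$ and $K^*$ are obtained from $Q^*$ through \eqref{Pl} and \eqref{Kl}. The final values $Q_\Gamma^*$, $S^*$ and $\bar K^*$ of Loop~2 are defined in the same way.
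\end{defn}

\begin{rem}
Definition~\ref{final} covers a limit of the outputs as the tolerance tends to zero. It also covers an output $(P^*,Q^*)=(P^{l-1},Q^l)$ that satisfies \eqref{Pl} exactly, as equation~(30) of \citet{Cao2026} requires. In that case $Q^l=Q^{l-1}$, and the sequence is constant from then on.
\end{rem}

\subsection{Analysis of the Iteration}

\begin{thm}\label{main}
Let Assumption~\ref{ass} hold, and let $R$ and $Q^0$ be symmetric matrices such that $\Lambda^0>0$. Then Loop~1 is well defined and has the following properties.
\begin{enumerate}
\item[(1)] $Q^l\le Q^{l+1}$ and $P^l\le P^{l+1}$ for all $l\ge0$.
\item[(2)] For all $l\ge1$, $K^l$ is a stabilizer and $A-BK^l$ is Hurwitz.
\item[(3)] Either $\tr Q^l\to\infty$, or a final value $Q^*$ exists. In the latter case, $Q^l\le Q^*$ and $P^l\le P^*$ for all $l$,
\[
Q^l\to Q^*,\quad P^l\to P^*,\quad K^l\to K^*=K_e,
\]
$\Lambda^*>0$, and $Q^*$ is an equivalent weight.
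\end{enumerate}
\end{thm}
\begin{pf}
Suppose that $\Lambda^l>0$. Expanding $\cL_K(P^l)$ and using \eqref{Kl} and \eqref{Ql} gives, for every gain $K$,
\begin{align}\label{key}
&\cL_K(P^l)+K^\top RK+Q^{l+1}\nonumber\\
&\qquad=(K-K^l)^\top\Lambda^l(K-K^l).
\end{align}

\emph{(1) Take $K=K_e$.} With $H_l=K_e-K^l$, equations \eqref{Pl} and \eqref{key} give
\begin{equation}\label{inc}
-\cL_{K_e}(P^{l+1}-P^l)=Q^{l+1}-Q^l=H_l^\top\Lambda^lH_l\ge0.
\end{equation}
By Lemma~\ref{lyap}(a), $P^{l+1}\ge P^l$. Hence $\Lambda^{l+1}\ge\Lambda^l>0$, and the argument applies at every step.

\emph{(2) Take $K=K^l$.} The right side of \eqref{key} is zero at step $l$ and positive semidefinite at step $l-1$. Subtracting, we get
\begin{equation}\label{diss}
\cL_{K^l}(P^l-P^{l-1})\le Q^l-Q^{l+1}=-H_l^\top\Lambda^lH_l.
\end{equation}
To make this strict, let $Y>0$ solve $\cL_{K_e}(Y)=-2I$, and put $G=B^\top Y+D^\top Y(C-DK_e)$. Then
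\begin{align*}
\cL_{K^l}(Y)&=-2I+H_l^\top G+G^\top H_l+H_l^\top D^\top YDH_l\\
&\le-I+H_l^\top(GG^\top+D^\top YD)H_l,
\end{align*}
because $(I-G^\top H_l)^\top(I-G^\top H_l)\ge0$. Choose $c>0$ with $c\Lambda^l\ge GG^\top+D^\top YD$. By \eqref{diss},
\[
V=Y+c(P^l-P^{l-1})>0\quad\text{satisfies}\quad\cL_{K^l}(V)\le-I,
\]
and Lemma~\ref{lyap} gives (2).

\emph{(3) Let $l\to\infty$.} A nondecreasing sequence in $\mathbb{S}^n$ converges unless its trace tends to infinity. Thus a final value $Q^*$ is the limit of $\{Q^l\}$ and an upper bound for it. By \eqref{Pl}, $P^l$ then increases to $P^*$, so $\Lambda^*\ge\Lambda^0>0$. By \eqref{inc}, $H_l^\top\Lambda^0H_l\le Q^{l+1}-Q^l\to0$, so $K^l\to K_e$. In the limit, \eqref{Kl} gives $K^*=K_e$ and \eqref{Ql} gives \eqref{areP}. \hfill$\square$
\end{pf}

\begin{thm}\label{mf}
In the setting of Theorem~\ref{main}, suppose that Loop~1 has a final value. For any $Q_\Gamma^0\in\mathbb{S}^n$, Loop~2 is well defined and has the following properties.
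\begin{enumerate}
\item[(1)] $Q_\Gamma^k\ge Q_\Gamma^{k+1}$ and $S^k\le S^{k+1}$ for all $k\ge0$.
\item[(2)] $A-B(K^*+\bar K^k)$ is Hurwitz for all $k\ge1$.
\item[(3)] Either $\tr Q_\Gamma^k\to-\infty$, or a final value $Q_\Gamma^*$ exists. In the latter case, $Q_\Gamma^k\ge Q_\Gamma^*$ and $S^k\le S^*$ for all $k$,
\[
Q_\Gamma^k\to Q_\Gamma^*,\quad S^k\to S^*,\quad\bar K^k\to\bar K^*=\bar K_e,
\]
and $(Q^*,Q_\Gamma^*)$ is an equivalent pair.
\end{enumerate}
\end{thm}
\begin{pf}
The substitution
\begin{equation}\label{sub}
\begin{aligned}
(A,C,D,R,K_e)&\mapsto(\bar A,0,0,\Lambda^*,\bar K_e),\\
(Q^l,P^l,K^l)&\mapsto(-Q_\Gamma^k,S^k,\bar K^k)
\end{aligned}
\end{equation}
turns \eqref{Pl}--\eqref{Ql} into \eqref{Sk}--\eqref{Gk}. The preceding proof used only that $\Lambda^0>0$ and that $K_e$ is a stabilizer. These conditions now say that $\Lambda^*>0$ and that $A-B(K^*+\bar K_e)$ is Hurwitz. Both hold by Theorem~\ref{main}(3) and Assumption~\ref{ass}. \hfill$\square$
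\end{pf}

\begin{rem}
Theorems~2 and~3 of \citet{Cao2026} assume stability at step zero. With starred quantities denoting final values, they are therefore contained in Theorems~\ref{main} and~\ref{mf}, and their hypotheses $Q^0\le Q^*$ and $Q_\Gamma^0\ge Q_\Gamma^*$ hold automatically.
\end{rem}

\begin{rem}
Inequality \eqref{diss} is equation~(41) of that paper with one term dropped. There, stability is inferred directly from the Lyapunov theorem. However, $P^l-P^{l-1}$ and the right side are only semidefinite, so Lemma~\ref{lyap}(b) does not yet apply. Adding $Y$ supplies the missing step.
\end{rem}

\section{Model-Free Inverse RL}\label{s4}
The results transfer to Algorithm~2 of \citet{Cao2026} by the rank argument used there and in \citet{Jiang2012}, which we write without vectorization. Fix times $t_0<\dots<t_s$ and a trajectory $(x,u)$ of \eqref{sys} with square-integrable initial state and adapted input satisfying $\mathbb{E}\int_0^{t_s}\|u\|^2dt<\infty$. Define linear maps into $\mathbb{R}^s$ by
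\begin{align*}
&\delta(P)_j=\mathbb{E}\big[x^\top Px\big]_{t_{j-1}}^{t_j},\\
&\cI(W,\cB,\Theta)_j=\mathbb{E}\!\int_{t_{j-1}}^{t_j}\!\!(x^\top Wx+2u^\top\cB x+u^\top\Theta u)\,dt,
\end{align*}
for $P,W\in\mathbb{S}^n$, $\cB\in\mathbb{R}^{m\times n}$ and $\Theta\in\mathbb{S}^m$. Writing $\Lambda^l=R+\Theta^l$, the model-free Loop~1 solves
\begin{align}\label{d1}
\delta(P^l)=\cI\big(&K_e^\top\cB^l+(\cB^l)^\top K_e\nonumber\\
&-K_e^\top\Lambda^lK_e-Q^l,\ \cB^l,\ \Theta^l\big)
\end{align}
for $(P^l,\cB^l,\Theta^l)$. It then sets $K^l=(\Lambda^l)^{-1}\cB^l$ and solves
\begin{equation}\label{d2}
\delta(P^l)=\cI\big((K^l)^\top\Lambda^lK^l-Q^{l+1},\ \cB^l,\ \Theta^l\big)
\end{equation}
for $Q^{l+1}$. Both equations are solved by least squares. Loop~2 does the same under \eqref{sub}, with $\Theta=0$ and the data $(\mathbb{E}x,\mathbb{E}u+K^*\mathbb{E}x)$. The rank conditions of \citet{Cao2026} say that $\cI$ is injective in Loop~1, and injective on $\{\Theta=0\}$ in Loop~2.

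\begin{thm}
Suppose that the expectations are exact and the rank conditions hold. Then Theorems~\ref{main} and~\ref{mf}, under their stated hypotheses, hold for the model-free iterates.
\end{thm}
\begin{pf}
It\^o's formula gives
\begin{align*}
\delta(P)=\cI(&A^\top P+PA+C^\top PC,\\
&B^\top P+D^\top PC,\ D^\top PD).
\end{align*}
By injectivity, \eqref{d1} is equivalent to $\cB^l=B^\top P^l+D^\top P^lC$, $\Theta^l=D^\top P^lD$ and \eqref{Pl}. Then $K^l$ satisfies \eqref{Kl}, and \eqref{d2} is equivalent to \eqref{Ql}. Each equation thus has exactly one solution, which least squares returns, and the two algorithms have the same iterates. The data of Loop~2 obey the noiseless system with matrices $(\bar A,B)$, so the same reasoning applies. \hfill$\square$
\end{pf}

\section{A Counterexample}\label{s5}
We now show that the divergent alternative in Theorem~\ref{main}(3) occurs even when $Q^0$ lies below an equivalent weight.

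\textbf{Example 1.} Let $n=m=2$ and
\[
A=\begin{bmatrix}0&1\\-1&0\end{bmatrix},\quad
\begin{gathered}B=R=R_e=Q_e=I,\\ C=D=\Gamma_e=0.\end{gathered}
\]
Then $P_e=K_e=I$ and $S_e=\bar K_e=0$, and Assumption~\ref{ass} holds. Since $K=P$ in \eqref{areP}, the only equivalent weight is $I$.

Take any $Q^0$ with $0<Q^0\le I$. Then $\Lambda^0=I$ and $P^0>0$. The symmetric part of $A-BK^0$ is $-P^0$, so $K^0$ is a stabilizer. The strict matrix inequalities assumed by \citet{Cao2026} hold at the zero matrices, because the weights are positive definite. With deterministic identical initial states, all hypotheses of their Theorem~2 are thus met if $Q^*$ is read as the prescribed weight $I$.

\begin{prop}\label{div}
In Example~1, if $Q^0\in\mathbb{S}^2$ is not a multiple of $I$, then $\tr Q^l\to\infty$ and $\tr K^l\to\infty$.
\end{prop}
\begin{pf}
For $z=p+\ii q$, put $Z(z)=\left[\begin{smallmatrix}p&q\\q&-p\end{smallmatrix}\right]$. Its eigenvalues are $\pm|z|$, and $Z(z)^2=|z|^2I$ and $Z(z)A=Z(\ii z)$. Write $I-P^l=2(a_lI+Z(z_l))$ with $a_l\in\mathbb{R}$ and $z_l\in\mathbb{C}$. Since $K^l=P^l$, equations \eqref{Pl} and \eqref{inc} read
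\begin{align}
I-Q^l&=4\big(a_lI+Z((1-\ii)z_l)\big),\label{ex}\\
Q^{l+1}-Q^l&=4\big((a_l^2+|z_l|^2)I+Z(2a_lz_l)\big).\nonumber
\end{align}
Therefore
\[
a_{l+1}=a_l-a_l^2-|z_l|^2,\qquad z_{l+1}=\big(1-(1+\ii)a_l\big)z_l.
\]
By hypothesis $z_0\ne0$. As $a_l$ is real, $z_l\ne0$ for all $l$.

Suppose that a final value exists. Theorem~\ref{main} shows that $P^l$ increases to $I$, so $0<|z_l|\le a_l\to0$. Also $a_l<1$, because $a_{l+1}>0$. Put $r_l=|z_l|/a_l\in(0,1]$. Then
\[
|z_{l+1}|\ge(1-a_l)|z_l|=r_l\big(a_{l+1}+|z_l|^2\big).
\]
Dividing by $a_{l+1}\le a_l$ gives $r_{l+1}\ge r_l+r_l^3a_l$. Hence $r_l$ increases and $r_0^3\sum_la_l\le1$. It follows that
\[
|z_l|\ge|z_0|\prod_{j\ge0}(1-a_j)>0\quad\text{for all }l,
\]
which contradicts $z_l\to0$. So $\tr Q^l\to\infty$ by Theorem~\ref{main}(3). Finally, \eqref{ex} gives $\tr K^l=1+\frac12\tr Q^l$. \hfill$\square$
\end{pf}

In particular, it does not help to require that $Q^0$ be strictly below $I$ and close to it.

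Loop~2 fails in the same way. Take $Q^0=I$, so that Loop~1 is constant. Then $(I-Q_\Gamma^k,I+S^k)$ obeys the recursion of Loop~1. The choice $\Gamma^0=\diag(\frac12,0)$ gives $Q_\Gamma^0=\diag(\frac34,0)\ge Q_{\Gamma_e}$ and a Hurwitz initial closed loop, yet $\tr Q_\Gamma^k\to-\infty$ by Proposition~\ref{div}.

\begin{rem}
The failure can be seen after one step. For $Q^0=\diag(\frac12,1)$,
\[
P^0=\frac1{16}\begin{bmatrix}13&-1\\-1&15\end{bmatrix},\quad
Q^1=\frac1{128}\begin{bmatrix}69&2\\2&129\end{bmatrix},
\]
so $Q^1\not\le I$. The induction in \citet{Cao2026}, after equation~(43), infers $\cL_{K^l}(X)\le0$ from $X=P^*-P^l\ge0$ and the stability of $K^l$. This reverses the implication in Lemma~\ref{lyap}(a). Here $I-P^0>0$, but $\cL_{K^0}(I-P^0)$ has lower right entry $1/64$.
\end{rem}

\begin{rem}
That induction is valid for $n=1$, so the dimension of Example~1 is minimal. In the setting of Theorem~\ref{main}, let $K^0$ be a stabilizer, and let $\hat Q\ge Q^0$ be an equivalent weight with Riccati solution $\hat P$. Identity \eqref{key} also holds with $(\hat P,\hat Q,K_e)$ in place of $(P^l,Q^{l+1},K^l)$. Comparing the two at $K=K^l$ gives
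\[
\hat Q-Q^{l+1}\ge-\cL_{K^l}(\hat P-P^l).
\]
If $Q^l\le\hat Q$, then $P^l\le\hat P$ by Lemma~\ref{lyap}(a). For $n=1$, $\cL_{K^l}$ is multiplication by a negative number, so $Q^{l+1}\le\hat Q$. Hence a final value exists.
\end{rem}

\section{Conclusion}\label{s6}
For a stabilizing expert and $\Lambda^0>0$, identity \eqref{key} yields monotonicity, stability after the initial step, and convergence to the expert's gain whenever a final value exists. The MF loop is an instance of the same iteration. Starting below an equivalent weight does not ensure that a final value exists, even for a deterministic system with two states. When a guarantee is needed in advance, one can instead solve for an equivalent weight by convex programming, as \citet{Nguyen2026} do in discrete time. We have not characterized the initial weights from which the iteration converges for general systems.

\end{document}
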